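# Sharp and Accelerated Convex Optimization with Outliers of Bounded Volume

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex minimization in $\mathbb R^d$ when function values can be arbitrarily wrong on an unknown set, whose volume is at most that of a ball of radius $K$. For smooth strongly convex functions with condition number $\kappa$, the best attainable distance to the minimizer is known to be of order $K\sqrt\kappa$, and a variant of gradient descent attains this order. We show that the exact limit in high dimension is $K(\kappa-1)/(2\sqrt\kappa)$, and that it can be reached at an accelerated rate. It suffices to make $\tilde O(d\kappa^{2/3})$ queries once $d$ exceeds a logarithmic threshold, and $\tilde O(d\sqrt\kappa)$ queries once $d$ exceeds an exponential one. For arbitrary convex functions, we give a polynomial-time method whose output is beaten only on a set of volume polynomially larger than the outlier budget.

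## 1 Introduction

Guarantees for convex optimization usually require an oracle that is accurate everywhere. A simulator that fails for some parameter settings does not meet this requirement, and neither does a learned surrogate that is correct on most inputs. Their errors can be arbitrarily large, and repeating a query does not remove them.

De, Khanna, Li and Nikpey [7] modelled this situation by letting an adversary change the function on any set with the volume of a ball of radius $K$. They showed that the best attainable distance to the minimizer of a smooth strongly convex function is $\Theta(K\sqrt\kappa)$ in high dimension. Their algorithm adapts gradient descent, and its query bound grows at least linearly in $\kappa$. This leaves three questions. What is the exact limit on accuracy? Is acceleration possible at this limit? What can be done without smoothness or strong convexity?

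The second question is the hardest. A query is safe when its distribution is spread over a large volume, but a convergent method concentrates its iterates. Adding a fresh random shift of length about $K$ to each query restores safety. However, with the resulting noise, standard analyses need order $\kappa$ gradient estimates, even with momentum. Reusing the shifts removes this noise, but the iterates then depend on the shifts and could cancel them. We control this dependence.

Our contributions are the following:

- We determine the minimax distance to the minimizer in high dimension, including its constant.
- We attain this distance with a number of queries that is sublinear in $\kappa$.
- We give a guarantee for all convex functions that is optimal up to a polynomial factor in volume.

## 2 Related Work

The closest work is [7], whose model we use. Other models bound the size of the error at every point [4, 22] or corrupt a fraction of the training data [10]. Accelerated methods are known to accumulate oracle errors [8] and can be exponentially unstable [3].

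Mohtashami, Jaggi and Stich [18], building on [15], use a change of variables to bound the probability that randomly initialized gradient descent enters a set of small volume. Their general bound loses a factor $2^d$ per step. Lemma 1(i) uses the same kind of volume comparison, applied once to a map close to the identity.

Random shifts are the basis of randomized smoothing [9, 21]. Reusing samples within a proximal step is studied in [1, 25], and accelerating such steps is the idea of Catalyst [17]. Our basic solver is a loopless variant of Katyusha [2, 13, 16], whose analysis we repeat with oracle errors included. The new ingredients are a variance bound for proximal steps with reused shifts, and a way to compute these steps to high precision despite outliers.

Theorem 3 divides mutual information among independent samples, as is done for generalization bounds in [6]. Theorem 4 uses the level-set scheme of random-walk optimization and nested sampling [5, 23]. Our contribution there is its tolerance of outliers.

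## 3 Main Results

Throughout, let
$$D_\star:=K\,\frac{\kappa-1}{2\sqrt\kappa}.$$

**The Exact Limit on Accuracy.** We build many functions that share one corrupted oracle and have minimizers in orthogonal directions.

**Theorem 1 (Informal).** *In high dimension, no number of queries guarantees a distance below $(1-o(1))D_\star$ to the minimizer.*

**Acceleration at the Limit.** We keep about $\kappa^{1/3}$ shifts fixed during each proximal step and take about $\kappa^{1/3}$ accelerated steps.

**Theorem 2 (Informal).** *If $d$ exceeds a logarithmic threshold, then distance $D_\star+\varepsilon K\sqrt\kappa$ can be reached with $\tilde O_\varepsilon(d\kappa^{2/3})$ queries.*

For $\kappa\ge2$ we have $D_\star\ge K\sqrt\kappa/4$, so the two theorems match up to a factor $1+O(\varepsilon)$.

**Full Acceleration in Very High Dimension.** When $d$ is large enough, one small set of shifts serves for the whole run.

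**Theorem 3 (Informal).** *If $d\ge\exp(\tilde\Omega(\sqrt\kappa))$, then the same distance can be reached with $\tilde O_\varepsilon(d\sqrt\kappa)$ queries.*

Up to logarithms, this is the cost of accelerated derivative-free methods without outliers [21].

**General Convex Functions.** Without strong convexity, distance is no longer a reasonable goal. We instead measure the set of points that are better than the output.

**Theorem 4 (Informal).** *For any convex function, one can find in polynomial time a point that is beaten only on a set of volume at most a polynomial times the outlier budget. A constant multiple of the budget is unavoidable.*

## 4 Theoretical Analysis

Write $B(x,\rho)$ for the Euclidean ball and $v_d\le(2\pi e/d)^{d/2}$ for the volume of $B(0,1)$.

**Definition 1.** $\mathcal F(\alpha,\beta)$ is the class of $\alpha$-strongly convex functions on $\mathbb R^d$ with $\beta$-Lipschitz gradient, and $\kappa=\beta/\alpha$.

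**Definition 2.** A *$K$-outlier oracle* for $f$ is a measurable function $\hat f$ that equals $f$ outside a set $X$ with $\operatorname{vol}(X)\le V:=v_dK^d$. It is fixed before the algorithm draws its randomness.

In Sections 4.1–4.3 the algorithm knows $\alpha,\beta,K$ and a bound $R\ge|x_\star|$ on the minimizer. Queries and answers are exact reals. The letters $C,C_1,C_2$ denote sufficiently large absolute constants, $\varepsilon\in(0,1/10]$, and
$$\Lambda:=\log\big(\kappa(2+R/K)/\varepsilon\big).$$

### 4.1 The Exact Limit on Accuracy

The following theorem is proved in Appendix B.

**Theorem 1 (Formal).** *Let $\kappa>1$, $R\ge D_\star$ and $d\ge C\varepsilon^{-3}\log(\kappa/\varepsilon)$. For every randomized algorithm there are $f\in\mathcal F(\alpha,\beta)$ and a $K$-outlier oracle for which the output is within $(1-2\varepsilon)D_\star$ of $x_\star$ with probability at most $\varepsilon$.*

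### 4.2 Acceleration at the Limit

Forward differences with step $\tau$ give a vector $\hat g(w)$ from $d+1$ queries. It satisfies
$$|\hat g(w)-\nabla f(w)|\le\omega:=\beta\tau\sqrt d/2\qquad\text{for all } w\notin X^+:=X\cup\textstyle\bigcup_j(X-\tau e_j).$$
We may choose $\omega$ as small as we like.

Set $r=K/(1-\varepsilon)^3\le(1+4\varepsilon)K$ and $R'=R+2r\sqrt\kappa$. We assume $(d+1)^{1/d}\le1/(1-\varepsilon)$, which follows from the hypotheses of Theorems 2 and 3. Then
$$\operatorname{vol}(X^+)\le v_d\big((1-\varepsilon)^2r\big)^d.\tag{1}$$

A *shift* is a vector $\xi\sim N(0,\frac{r^2}{d}I)$. Centered balls have the largest Gaussian measure for their volume, so the chi-squared tail bound [14] gives
$$\operatorname{vol}(S)\le v_d\big((1-\varepsilon)r\big)^d\quad\Longrightarrow\quad\Pr[\xi\in S]\le e^{-\varepsilon^2d/4}.\tag{2}$$

For independent shifts $\xi_1,\dots,\xi_n$ and $\lambda\in[\alpha,\beta]$, define
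$$p(y):=\arg\min_x\ \frac1n\sum_{i=1}^nf(x+\xi_i)+\frac\lambda2|x-y|^2 .$$
Let $\Phi(y)$ be the expectation of the minimum value. The key lemma, proved in Appendix C, describes this random proximal step.

**Lemma 1.** *Suppose $a:=\beta/(n\lambda)\le\varepsilon$, and fix $y$.*

*(i) If $\operatorname{vol}(S)\le\operatorname{vol}(X^+)$, then $\Pr[p(y)+\xi_i\in S]\le e^{-\varepsilon^2d/4}$ for each $i$.*

*(ii) $\mathbb E|p(y)-\mathbb Ep(y)|^2\le ar^2$.*

*(iii) $\Phi$ is $\lambda$-smooth and $\alpha/2$-strongly convex, and $\nabla\Phi(y)=\lambda(y-\mathbb Ep(y))$. Its minimizer $y_\circ$ satisfies*
$$|y_\circ-x_\star|^2\le r^2\Big(\frac{(\kappa-1)^2}{4\kappa}+\frac1n\Big).$$

Bounding the influence of each shift separately would give $na^2r^2$ in (ii). The saving of $\beta/\lambda$ is what permits acceleration.

Part (i) shows that the exact solution is a safe place to query, but the iterates leading to it need not be. The next lemma, proved in Appendix D, handles them.

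**Lemma 2.** *Let $\lambda=\alpha\kappa^{2/3}$ and $n=\lceil C_2\varepsilon^{-6}\Lambda\kappa^{1/3}\rceil$. For each constant $c_0>0$ there is $C$ such that the following holds when $d\ge C\varepsilon^{-2}\log(\kappa\Lambda/\varepsilon)$. Given $y\in B(0,R')$, one can draw the shifts and compute a point within $\varepsilon K/\kappa$ of $p(y)$, except with probability $c_0/(\kappa\Lambda)$. The expected number of calls to $\hat g$ is $O(n\Lambda^3)$.*

Appendix E combines the two lemmas.

**Theorem 2 (Formal).** *Let $d\ge C\varepsilon^{-2}\log(\kappa\Lambda/\varepsilon)$. There is an algorithm that, for every $f\in\mathcal F(\alpha,\beta)$ and every $K$-outlier oracle, returns $x$ with*
$$\Pr\big[\,|x-x_\star|\le D_\star+\varepsilon K\sqrt\kappa\,\big]\ge0.9 .$$
*Its expected number of queries is $O(d\,\kappa^{2/3}\varepsilon^{-6}\Lambda^5)$.*

### 4.3 Full Acceleration in Very High Dimension

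The following theorem is proved in Appendix F.

**Theorem 3 (Formal).** *If $d\ge\exp(C\sqrt\kappa\,\Lambda)$, then the guarantee of Theorem 2 can be met with $O(d\sqrt\kappa\,\varepsilon^{-2}\Lambda^2)$ queries.*

Both proofs also apply to a gradient oracle that is corrupted on $X$, and the factor $d$ then disappears from the query bounds. For that oracle, the exponent $1/2$ matches the classical lower bound without outliers [19].

### 4.4 General Convex Functions

The following theorem, proved in Appendix G, holds in every dimension.

**Theorem 4 (Formal).** *Let $R\ge2K$ and $\delta\in(0,1/2)$. There are $M=\operatorname{poly}(d,\log(R/K),1/\delta)$ and an algorithm using $\operatorname{poly}(M)$ queries and arithmetic operations with the following property. For every convex $f:\mathbb R^d\to\mathbb R$ and every $K$-outlier oracle, with probability at least $1-\delta$ it returns $x\in B(0,R)$ such that*
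$$\operatorname{vol}\{z\in B(0,R):f(z)<f(x)\}\le MV.$$
*No algorithm has this guarantee with $M<1/2$.*

Suppose that a minimizer $x_\star$ exists and that $B(x_\star,M^{1/d}K)$ lies in the interior of $B(0,R)$. Then $f(x)$ is at most the maximum of $f$ on this ball. For a $G$-Lipschitz function the excess value is therefore at most $M^{1/d}GK$. Here $M^{1/d}=1+O(\log d/d)$ whenever $\log(R/K)$ and $1/\delta$ are polynomial in $d$.

## 5 Future Work

Two gaps remain. We do not know whether the exponent $2/3$ can be lowered to $1/2$ when $d$ is polynomial in $\kappa$, while keeping a linear dependence on $d$. We also do not know whether polynomially many queries can achieve a constant $M$ in Theorem 4.

## 6 Conclusion

In high dimension, outliers of bounded volume limit the distance to the minimizer to $K(\kappa-1)/(2\sqrt\kappa)$. Reusing random shifts attains this limit at an accelerated rate. Without smoothness or strong convexity, one can still reach a sublevel set whose volume is within a polynomial factor of the outlier budget.

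## Appendix A: Accelerated Descent with Inexact Gradients

Let $G=\frac1n\sum_iG_i$, where each $G_i$ is convex and $L$-smooth and $G$ is $\mu$-strongly convex. Assume that its minimizer $x_\circ$ lies in a given ball $B$ of radius $\rho$. An oracle returns $\tilde\nabla_i(x)=\nabla G_i(x)+e_i(x)$.

**Algorithm 1.** Set $\theta=\min\{1/4,\sqrt{n\mu/(20L)}\}$ and start with $z=w$ at the center of $B$. Whenever $w$ is set, store all $\tilde\nabla_j(w)$. Repeat the following $T$ times and return $w$.

1. Set $y=\theta z+(1-\theta)w$ and draw $i$ uniformly.
2. Set $g=\tilde\nabla_i(y)-\tilde\nabla_i(w)+\frac1n\sum_j\tilde\nabla_j(w)$.
3. Replace $z$ by $z^+=\arg\min_{x\in B}\ \langle g,x\rangle+\frac\mu2|x-y|^2+\frac{5L\theta}2|x-z|^2$.
4. With probability $1/n$, replace $w$ by $x^+=\theta z^++(1-\theta)w$.

All iterates lie in $B$, and the expected number of calls is at most $n+2T$. If $n=1$, then $g=\tilde\nabla_1(y)$ and only $y$ is queried.

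**Lemma 3.** *Suppose that the oracle is deterministic, or that $n=1$ and each call uses fresh randomness. Suppose that $|\mathbb Ee_i(x)|\le b$ and $\mathbb E|e_i(x)|^2\le v^2$ for all $x\in B$, with $i$ uniform. Then*
$$\mathbb E|w-x_\circ|^2\le\frac2\mu\Big(L\rho^2e^{-\theta T/n}+\frac{b^2}\mu+\frac{v^2}{L\theta}\Big).$$

*Proof.* Assume $G(x_\circ)=0$. Since $x^+=y+\theta(z^+-z)$, smoothness and Young's inequality give
$$G(x^+)\le G(y)+\theta\langle g,z^+-z\rangle+\tfrac{5L\theta^2}2|z^+-z|^2+\tfrac1{8L}|g-\nabla G(y)|^2 .$$
Let $c=\theta(\mu+5L\theta)/2$. Comparing $z^+$ with $x_\circ$ in the strongly convex problem of step 3 yields
$$G(x^+)+c|z^+-x_\circ|^2\le G(y)+\theta\langle g,x_\circ-z\rangle+\tfrac{\theta\mu}2|x_\circ-y|^2+\tfrac{5L\theta^2}2|z-x_\circ|^2+\tfrac1{8L}|g-\nabla G(y)|^2 .$$

Put $\mathcal D=G(w)-G(y)-\langle\nabla G(y),w-y\rangle\ge0$. We have $\theta(x_\circ-z)=\theta(x_\circ-y)+(1-\theta)(w-y)$, so strong convexity gives
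$$G(y)+\theta\langle\nabla G(y),x_\circ-z\rangle+\tfrac{\theta\mu}2|x_\circ-y|^2\le(1-\theta)(G(w)-\mathcal D).$$
The bias of $g$ contributes at most $\theta b^2/\mu+\frac{\theta\mu}4|z-x_\circ|^2$. Convexity and smoothness give $\frac1n\sum_i|\nabla G_i(y)-\nabla G_i(w)|^2\le2L\mathcal D$. Hence $\mathbb E|g-\nabla G(y)|^2\le4L\,\mathbb E\mathcal D+8v^2$.

Since $1-\theta\ge1/2$, the terms in $\mathcal D$ can be dropped, and
$$\mathbb E\big[G(x^+)+c|z^+-x_\circ|^2\big]\le\mathbb E\big[(1-\theta)G(w)+(c-\tfrac{\theta\mu}4)|z-x_\circ|^2\big]+\tfrac{\theta b^2}\mu+\tfrac{v^2}L .$$
The choice of $\theta$ ensures $c\le n\mu/4$. Thus $\Psi=G(w)+\frac cn|z-x_\circ|^2$ satisfies
$$\mathbb E\Psi^+\le(1-\tfrac\theta n)\,\mathbb E\Psi+\tfrac1n\big(\tfrac{\theta b^2}\mu+\tfrac{v^2}L\big).$$
Initially $\Psi\le L\rho^2$, and always $\Psi\ge\frac\mu2|w-x_\circ|^2$. Iterating proves the claim. ∎

## Appendix B: Proof of Theorem 1

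Let $m=\lceil\varepsilon^{-2}\rceil$ and write points as $(z,y)\in\mathbb R^m\times\mathbb R^{d-m}$. Set
$$K'=(1-\varepsilon)K,\quad \ell=\beta-\alpha,\quad D=(1-\varepsilon)D_\star,\quad q=\alpha D,\quad A=D+q/\ell .$$
Direct calculation gives $A=K'\sqrt\kappa/2$ and $qA=\ell K'^2/4$. With $\Delta=\operatorname{conv}\{0,Ae_1,\dots,Ae_m\}$, define
$$\varphi_0(z,y)=\tfrac{\ell K'}2|y|+2q\operatorname{dist}(z,\Delta),\qquad\varphi_i=\max\{\varphi_0,\ q(A-z_i)\}\quad(1\le i\le m),$$
$$f_i(x)=\tfrac\alpha2|x|^2+\min_u\big\{\varphi_i(u)+\tfrac\ell2|x-u|^2\big\}\quad(0\le i\le m).$$
The second term is a Moreau envelope, so $f_i\in\mathcal F(\alpha,\beta)$. A point $u$ attains the minimum exactly when $x=u+g/\ell$ for some $g\in\partial\varphi_i(u)$, and then $\nabla f_i(x)=\alpha x+g$.

**The minimizers.** Let $i\ge1$. Both pieces of $\varphi_i$ vanish at $u=(Ae_i,0)$, so $g=(-qe_i,0)$ is a subgradient there. This gives $x=(De_i,0)$ and $\nabla f_i(x)=0$.

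**The common oracle.** Given $x$, let $u=(z,y)$ attain the minimum for $f_0$. If $\varphi_i(u)=\varphi_0(u)$, then $f_i(x)=f_0(x)$, because $\varphi_i\ge\varphi_0$. Otherwise, using $z_i\ge-\operatorname{dist}(z,\Delta)$, we get
$$\tfrac{\ell K'}2|y|+q\operatorname{dist}(z,\Delta)<qA .$$
Hence $|y|<K'/2$ and $|z|<2A$. A subgradient of $\varphi_0$ has $y$-component of norm at most $\ell K'/2$ and $z$-component of norm at most $2q\le2\ell A$. So the $y$-component of $x$ has norm at most $K'$, and its $z$-component has norm at most $4A=2K'\sqrt\kappa$.

The unit ball contains the product of the balls of radii $\sqrt{m/d}$ and $\sqrt{1-m/d}$. This gives $v_mv_{d-m}\le(ed/m)^{m/2}v_d$. Therefore
$$\operatorname{vol}\{f_i\ne f_0\}\le(4e\kappa d/m)^{m/2}(1-\varepsilon)^d\,V\le V,$$
by the assumption on $d$. Thus $f_0$ is a $K$-outlier oracle for every $f_i$.

**Counting.** The mean squared distance from any point to $j$ of the minimizers is at least $(1-1/j)D^2$. So a point is within $(1-\varepsilon)D$ of at most $1/\varepsilon$ of them. Given the oracle $f_0$, the output distribution does not depend on $i$. For some $i$, the output is therefore within $(1-\varepsilon)D$ of the minimizer of $f_i$ with probability at most $1/(\varepsilon m)\le\varepsilon$. Finally, $(1-\varepsilon)D\ge(1-2\varepsilon)D_\star$. ∎

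## Appendix C: Proof of Lemma 1

The constant in $D_\star$ comes from the following inequality.

**Lemma 4.** *Let $u,\zeta$ be square-integrable random vectors and $w=u+\zeta$. If $\mathbb E\nabla f(w)=0$ and $\mathbb E\langle\nabla f(w),u\rangle\le0$, then*
$$|\mathbb Ew-x_\star|^2\le\frac{(\kappa+1)^2}{4\kappa}\,\mathbb E|\zeta|^2-\mathbb E|w-\mathbb Ew|^2 .$$

*Proof.* By [20, Theorem 2.1.12],
$$\alpha\beta|w-x_\star|^2+|\nabla f(w)|^2\le(\alpha+\beta)\langle\nabla f(w),w-x_\star\rangle .$$
The expectation of the right side is at most
$$(\alpha+\beta)\,\mathbb E\langle\nabla f(w),\zeta\rangle\le\mathbb E|\nabla f(w)|^2+\tfrac{(\alpha+\beta)^2}4\,\mathbb E|\zeta|^2 .$$
Cancel the gradient terms and split $\mathbb E|w-x_\star|^2$ into squared bias and variance. ∎

We now prove Lemma 1. First suppose that $f$ is $C^2$. Let $H_i=\nabla^2f(p+\xi_i)$ and $H=n\lambda I+\sum_iH_i$. Differentiating the identity $\sum_i\nabla f(p+\xi_i)+n\lambda(p-y)=0$ gives $\partial p/\partial\xi_i=-H^{-1}H_i$. So $p$ is $a$-Lipschitz in each shift. Since $H_i^2\preceq\beta H_i$,
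$$\sum_i\|H^{-1}H_i\|_F^2=\operatorname{tr}\Big(H^{-1}\sum_iH_i^2\,H^{-1}\Big)\le\beta\operatorname{tr}H^{-1}\le ad .$$
The Gaussian Poincaré inequality, with variance $r^2/d$ per coordinate, now gives (ii).

For general $f$, mollify. This preserves $\mathcal F(\alpha,\beta)$, and $\nabla f$ and $p$ are uniform limits of their mollified versions. Both the Lipschitz bound and (ii) pass to the limit.

For (i), fix all shifts except $\xi_i$. The map $\xi_i\mapsto p+\xi_i$ is injective and its inverse is $(1-a)^{-1}$-Lipschitz. The preimage of $S$ therefore has volume at most $(1-\varepsilon)^{-d}\operatorname{vol}(S)$. Now apply (1) and (2).

For (iii), the minimum value for fixed shifts is a Moreau envelope. It is $\lambda$-smooth, is strongly convex with modulus $\alpha\lambda/(\alpha+\lambda)\ge\alpha/2$, and has gradient $\lambda(y-p(y))$. Averaging gives the claims about $\Phi$.

Now take $p=p(y_\circ)$, so that $\mathbb Ep=y_\circ$. Let $w=p+\xi_I$ with $I$ uniform. Given the shifts, $\nabla f(w)$ has mean $\lambda(y_\circ-p)$. Hence
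$$\mathbb Ew=y_\circ,\qquad\mathbb E\nabla f(w)=0,\qquad\mathbb E\langle\nabla f(w),p\rangle=-\lambda\,\mathbb E|p-y_\circ|^2\le0 .$$
The variance of $w$ is at least its expected variance given the shifts, which is $r^2(1-1/n)$. Lemma 4 with $u=p$ and $\zeta=\xi_I$ finishes the proof. ∎

## Appendix D: Proof of Lemma 2

Write $p=p(y)$, and note that $a\le\varepsilon^6/(C_2\Lambda)$. Set
$$\rho_*=\varepsilon K/\kappa,\qquad\omega=\lambda\rho_*/1000,\qquad\rho_0=\kappa(R'+R+2r).$$
Except with probability $ne^{-d/2}$, all shifts have norm at most $2r$. In that case
$$|p-y|\le\frac1\lambda\Big|\frac1n\sum_i\nabla f(y+\xi_i)\Big|\le\rho_0 .$$

The procedure runs in stages, starting from $u=y$ and $\rho=\rho_0$. A stage receives $u$ with $|u-p|\le\rho$ and returns a point of $B(u,\rho)$ within $\rho/2$ of $p$. We then halve $\rho$. We stop once $\rho\le\rho_*$, which takes $J=O(\Lambda)$ stages. All the balls $B(u,\rho)$ lie in $B(y,2\rho_0)$.

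**Few shifts are corrupted at any point.** Let $[x]$ be the nearest point to $x$ in the grid $\frac{\omega}{\beta\sqrt d}\mathbb Z^d$. By comparing volumes, $[x]$ takes at most $(5+10\beta\rho_0/\omega)^d=e^{O(\Lambda d)}$ values on $B(y,2\rho_0)$.

For a fixed grid point, the events $[x]+\xi_i\in X^+$ are independent. By (1), (2) and the assumption on $d$, at least $k$ of them occur with probability at most $(ne^{-\varepsilon^2d/4})^k\le e^{-k\varepsilon^2d/8}$. Take $k=\lceil C_1\Lambda/\varepsilon^2\rceil$. A union bound shows that, except with probability $e^{-d}$,
$$\#\{i:[x]+\xi_i\in X^+\}\le k\qquad\text{for all }x\in B(y,2\rho_0).\tag{3}$$

**Reference gradients are uncorrupted.** At the start of a stage, draw fresh $\zeta_i$ uniformly from $B(0,8\rho/\varepsilon^2)$ and compute $\bar g_i=\hat g(u+\zeta_i+\xi_i)$ for each $i$.

Let $\zeta'$ be independent and uniform on $B(0,8\rho/\varepsilon^2+\rho)$. Condition on the shifts and on $u$. If $|u-p|\le\rho$, the density of $u+\zeta_i$ is at most $(1+\varepsilon^2/8)^d$ times that of $p+\zeta'$. Applying Lemma 1(i) to translates of $X^+$ gives
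$$\Pr\big[\,|u-p|\le\rho\text{ and }u+\zeta_i+\xi_i\in X^+\big]\le e^{\varepsilon^2d/8}\Pr[p+\xi_i\in X^+-\zeta']\le e^{-\varepsilon^2d/8}.$$
Outside these events, every $x\in B(u,\rho)$ satisfies
$$|\nabla f(x+\xi_i)-\bar g_i|\le Q:=10\beta\rho/\varepsilon^2 .$$

**Halving the distance.** Condition on the shifts and reference gradients, and assume the events above are favorable. Apply Algorithm 1 on $B(u,\rho)$ to $G_i(x)=f(x+\xi_i)+\frac\lambda2|x-y|^2$, with the deterministic oracle
$$\tilde\nabla_i(x)=\operatorname{Proj}_{B(\bar g_i,Q)}\hat g([x]+\xi_i)+\lambda(x-y).$$
The ball $B(\bar g_i,Q)$ contains $\nabla f(x+\xi_i)$. So the error is always at most $2Q$, and it is at most $2\omega$ when $[x]+\xi_i\notin X^+$. By (3), Lemma 3 applies with
$$L=2\beta,\quad\mu=\lambda,\quad\theta=\tfrac14,\quad b=2\omega+\tfrac{2Qk}n,\quad v^2=4\omega^2+\tfrac{4Q^2k}n .$$
Since $\rho>\rho_*$,
$$\frac b\lambda\le\rho\Big(\frac1{500}+\frac{20ak}{\varepsilon^2}\Big),\qquad\frac{v^2}{\lambda\beta}\le\rho^2\Big(\frac1{500^2}+\frac{400ak}{\varepsilon^4}\Big).$$
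We have $ak/\varepsilon^4\le2C_1/C_2$. For $C_2$ large and $T=O(n\Lambda)$, Lemma 3 gives $\mathbb E|w-p|^2\le\rho^2/400$. Thus $|w-p|\le\rho/6$ with probability at least $0.9$.

We amplify this probability as in [19]. Run Algorithm 1 independently $m=O(\Lambda)$ times. Select an output that has more than half of all outputs within distance $\rho/3$, and keep $u$ if there is none. Except with probability $e^{-\Omega(m)}$, more than half of the outputs are within $\rho/6$ of $p$. A valid selection then exists, and every valid selection is within $\rho/2$ of $p$.

The total failure probability is at most
$$ne^{-d/2}+e^{-d}+Jne^{-\varepsilon^2d/8}+Je^{-\Omega(m)},$$
which is below $c_0/(\kappa\Lambda)$ for suitable constants. The expected number of calls is at most $J(n+m(n+2T))=O(n\Lambda^3)$. ∎

## Appendix E: Proof of Theorem 2

Take $\lambda$ and $n$ as in Lemma 2, and let $\rho_*=\varepsilon K/\kappa$. By Lemma 1(iii), $y_\circ\in B(0,R')$ and $|y_\circ-x_\star|\le D_\star+O(\varepsilon K\sqrt\kappa)$.

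Run Algorithm 1 on $B(0,R')$ with the single component $\Phi$. Here $L=\lambda$, $\mu=\alpha/2$ and $\theta=\kappa^{-1/3}/\sqrt{40}$, and we take $T=O(\kappa^{1/3}\Lambda)$. At a point $y$, the oracle applies Lemma 2 with fresh shifts to obtain $\tilde p$, and returns $\lambda(y-\tilde p)$.

For the analysis, replace $\tilde p$ by $p(y)$ whenever $|\tilde p-p(y)|>\rho_*$. For small $c_0$, this changes the run with probability at most $0.01$. By Lemma 1(ii), the modified oracle satisfies Lemma 3 with $b=\lambda\rho_*$ and $v^2=2\lambda^2(ar^2+\rho_*^2)$. Therefore
$$\mathbb E|w-y_\circ|^2\le4\kappa^{2/3}R'^2e^{-\theta T}+8\kappa^{4/3}\rho_*^2+8\sqrt{40}\,\kappa\,(ar^2+\rho_*^2)=O(\varepsilon^2K^2\kappa).$$
By Markov's inequality, the actual output satisfies $|w-x_\star|\le D_\star+O(\varepsilon K\sqrt\kappa)$ with probability at least $0.9$. Dividing $\varepsilon$ by an absolute constant gives the stated accuracy. The expected number of queries is $(d+1)\,T\cdot O(n\Lambda^3)=O(d\kappa^{2/3}\varepsilon^{-6}\Lambda^5)$. ∎

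## Appendix F: Proof of Theorem 3

Draw $n=\lceil C_1\Lambda/\varepsilon^2\rceil$ shifts once. Let $G(x)=\frac1n\sum_if(x+\xi_i)$ and $s=\varepsilon K/\sqrt\kappa$. Run Algorithm 1 on $B(0,R')$ with the single component $G$, with $L=\beta$, $\mu=\alpha$ and $T=O(\sqrt\kappa\Lambda)$. At the point $y_t$, draw a fresh $\zeta_t\sim N(0,\frac{s^2}dI)$ and return $\frac1n\sum_i\hat g(y_t+\zeta_t+\xi_i)$. This uses $(d+1)nT$ queries, as claimed.

We first study the *ideal run*, in which $\hat g$ is replaced by $\nabla f$.

**Accuracy.** Let $x_G$ minimize $G$, and let $\bar\xi$ be the average shift. Given the shifts, apply Lemma 4 with $u=x_G+\bar\xi$ and $\zeta=\xi_I-\bar\xi$, where $I$ is uniform. This gives
$$|x_G+\bar\xi-x_\star|\le\frac{\kappa-1}{2\sqrt\kappa}\max_i|\xi_i| .$$
With probability at least $0.98$, we have $\max_i|\xi_i|\le(1+\varepsilon)r$ and $|\bar\xi|\le\varepsilon r$. Then $x_G\in B(0,R')$ and $|x_G-x_\star|\le D_\star+O(\varepsilon K\sqrt\kappa)$. Given such shifts, Lemma 3 with $b=v=\beta s$ shows that $\mathbb E|w-x_G|^2=O(\varepsilon^2K^2\kappa)$.

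**Each query has large entropy.** Fix $t$ and $i$, and let $Y=y_t+\zeta_t$ and $W=Y+\xi_i$. Since $|y_t|\le R'$, the capacity bound for the Gaussian channel gives
$$I(\xi_1,\dots,\xi_n;Y)\le\tfrac d2\log(1+R'^2/s^2)=O(d\Lambda).$$
The shifts are independent, so the left side is at least $\sum_jI(\xi_j;Y)$. The algorithm is symmetric in the shifts, so these $n$ terms are equal. Hence $I(\xi_i;Y)\le\varepsilon d$. Writing $h$ for differential entropy and using (1), we obtain
$$h(W)\ge h(\xi_i\mid Y)\ge\tfrac d2\log\tfrac{2\pi er^2}d-\varepsilon d\ge\log\operatorname{vol}(X^+)+\varepsilon d.\tag{4}$$

**Its log-density concentrates.** Compare two runs whose inputs differ by $\Delta\xi_j$ and $\Delta\zeta_t$. Put $\eta=\max_j|\Delta\xi_j|+\max_t|\Delta\zeta_t|$ and $N=\theta|\Delta z|+|\Delta w|$, so that $|\Delta y|\le N$. Step 3 projects $(5\beta\theta z+\alpha y-g)/(5\beta\theta+\alpha)$ onto a ball. Therefore
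$$\theta|\Delta z^+|\le\theta|\Delta z|+\tfrac{2N+\eta}5,\qquad N^+\le2\theta|\Delta z^+|+|\Delta w|\le3N+\eta.\tag{5}$$
So $W$ is a $(2\cdot3^Tr/\sqrt d)$-Lipschitz function of the underlying standard Gaussian variables.

Let $\pi$ be the density of $W$. Since $\zeta_t$ is independent of $y_t+\xi_i$, this density is smooth and positive, and $\nabla\log\pi(W)=-\frac d{s^2}\mathbb E[\zeta_t\mid W]$. Hence $\mathbb E|\nabla\log\pi(W)|^2\le d^2/s^2$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}\log\pi(W)\le4\cdot9^Tr^2d/s^2 .$$
Split according to whether $\log\pi(W)\le-h(W)+\varepsilon d/2$. By (4) and Chebyshev's inequality,
$$\Pr[W\in X^+]\le e^{-\varepsilon d/2}+\frac{16\cdot9^Tr^2}{s^2\varepsilon^2d}.$$
The assumption on $d$ makes this at most $0.01/(nT)$, whatever the finite-difference step.

**The actual run.** Consider the run that uses finite differences of the uncorrupted $f$. By (5) with $\eta=\omega/\beta$, its points $y_t$ and $w$ are within $3^T\omega/\beta$ of the ideal ones. Both versions of $y_t$ are determined before $\zeta_t$ is drawn. So the two laws of $W$ differ by at most $3^T\omega\sqrt d/(\beta s)$ in total variation.

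For small enough $\omega$, this run ends within $\varepsilon K$ of the ideal output, and it avoids $X^+$ with probability at least $0.98$. When it avoids $X^+$, it coincides with the actual run. Markov's inequality and a rescaling of $\varepsilon$ finish the proof. ∎

## Appendix G: Proof of Theorem 4

Call a distribution on a convex body *$w$-warm* if its density is at most $w$ times the uniform density. We use three published facts.

- A convex body with centroid $c$ and covariance $\Sigma$ contains $c+\Sigma^{1/2}B(0,1)$ and is contained in $c+\Sigma^{1/2}B(0,d+1)$ [11].
- From $\operatorname{poly}(d,1/\gamma)$ independent uniform points one obtains $\hat\Sigma$ with $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$, with probability at least $1-\gamma$ [12].
- Let a body contain a unit ball and have diameter at most $D$. The lazy ball walk, with a step radius determined by $d,w,\gamma$, brings any $w$-warm start within total variation $\gamma$ of uniform in $\operatorname{poly}(d,D,w,1/\gamma)$ steps [12, 24].

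So, given $\hat\Sigma$, some walk of length $P=\operatorname{poly}(d,1/\gamma)$ brings every $1/\gamma$-warm start within $\gamma$ of uniform. The walk preserves the uniform distribution, and each proposal adds an independent increment. Hence an upper bound on the starting density also bounds the density of every proposal.

We analyze the algorithm with the true $f$ and bound the probability that it queries $X$. The actual run is identical until that happens.

**Levels.** Let $J_0=\lceil d\log_2(R/K)\rceil$ and $S_0=B(0,R)$. We construct $S_j=\{x\in S_0:f(x)\le t_j\}$ for $1\le j\le J$, where $J\le J_0$ is chosen below.

Given $N$ uniform points of $S_j$, let $t_{j+1}$ be a sample median of $f$ on the first half. Estimate the covariance of $S_{j+1}$ from the points of the second half that fall in it. Call the level *good* if this estimate is correct within a factor $2$ and
$$\frac{\operatorname{vol}(S_{j+1})}{\operatorname{vol}(S_j)}\ge\frac12-\frac1{10J_0},\qquad\frac{\operatorname{vol}\{x\in S_0:f(x)<t_{j+1}\}}{\operatorname{vol}(S_j)}\le\frac12+\frac1{10J_0}.$$
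By the second fact and the Dvoretzky–Kiefer–Wolfowitz inequality, some $N=\operatorname{poly}(d,J_0,1/\delta)$ makes each level good except with probability $\delta/(4J_0)$.

**Transitions.** Let $\gamma\le0.01$ and $m=\lceil4\log(1/\gamma)\rceil+1$. Between good levels, we turn a uniform point of $S_j$ into a nearly uniform point of $S_{j+1}$ as follows. Walk in $S_j$ and inspect the position at times $0,P,\dots,(m-1)P$. Stop at the first inspected point in $S_{j+1}$, and abort if there is none. Then walk $P$ steps in $S_{j+1}$.

While the probability of not having stopped is at least $\gamma$, the conditional law of the position is $1/\gamma$-warm. The next inspection then succeeds with conditional probability at least $0.4-\gamma\ge0.3$. So we abort with probability at most $\gamma$.

The stopped point has sub-probability density at most $m/\operatorname{vol}(S_j)$. Given success it is thus $2m$-warm in $S_{j+1}$, and $2m\le1/\gamma$. The result of the transition is therefore within $2\gamma$ of uniform. The transition makes $O(mP)$ queries, each with density at most $m/\operatorname{vol}(S_{j+1})$.

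**The algorithm.** Generate each required point of $S_j$ from a fresh uniform point of $S_0$ by $j$ transitions. Return one further point of $S_J$. This takes at most $N'=J_0(J_0N+1)$ transitions.

Set $\gamma=\delta/(100N')$. Except with probability $\delta/2$, all levels are good and all transition outputs can be coupled to exactly uniform points.

Let $Q=O(mPN')$ bound the number of queries, and set
$$M'=8mQ/\delta,\qquad M=4M',\qquad J=\Big\lfloor\log_2\frac{\operatorname{vol}(S_0)}{M'V}\Big\rfloor .$$
If $J\le0$, every point of $S_0$ meets the guarantee. Otherwise, good levels satisfy $\operatorname{vol}(S_j)\ge2^{-j-1}\operatorname{vol}(S_0)\ge M'V/2$. In the coupled process, stopped at the first level that is not good, each query lies in $X$ with probability at most $2m/M'$. So some query does with probability at most $\delta/4$.

It remains to bound the volume. If some $t_j$ equals the minimum of $f$ on $S_0$, the output is a minimizer. Otherwise each set $\{f=t_j\}$ lies in the boundary of a convex set and has volume zero. Then $\operatorname{vol}(S_J)\le2^{1-J}\operatorname{vol}(S_0)\le MV$. Every point of $S_0$ that is better than the output lies in $S_J$, which proves the upper bound.

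**The lower bound.** For small $\eta>0$, let $c=(1-\eta)K$ and $f_\pm(x)=\max\{|x|,\ c\pm\eta x_1\}$. Both functions equal $|x|$ outside $B(0,K)$, so they share the oracle $|x|$.

For one of the signs, the output satisfies $\pm x_1\ge0$ with probability at least $1/2$, and then $f_\pm(x)\ge c$. But $f_\pm<c$ on an open half of $B(0,c)$, which has volume $(1-\eta)^dV/2$. For any $M<1/2$, this exceeds $MV$ once $\eta$ is small enough. ∎
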